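# Proximal Reconciliation of Conflicting Trials with Several Hidden Mechanisms and One Shared Outcome Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two trials may disagree because their participants, their clinical courses and their unblinding all differ in unmeasured ways. A realistic outcome proxy, such as prescribing, responds to all of these mechanisms. We determine when one shared outcome proxy can nevertheless separate any number of them. We assume that the mechanisms occur in a known order and that each has a complete side proxy, which affects later variables only through the hidden states. The shared proxy must be complete for the joint hidden state and have the same conditional law in every arm and trial.

For finite-valued variables with positive probabilities, we give a necessary and sufficient condition for identifying the law obtained by taking early mechanisms from one arm or trial and later mechanisms from another. The condition holds for almost every model, and for every model with exogenous side proxies. It then identifies path-specific effects without recanting witnesses and a mechanism-by-mechanism decomposition of the disagreement between trials. It can fail in an ordinary main-effects logistic model. For general state spaces, assuming that bridge functions exist, we give explicit formulas when side proxies are exogenous, or when there is one hidden effect modifier and one binary mediator affected by treatment. In contrast, in the finite model with two mediators, the controlled and randomized interventional direct effects for a binary second mediator are almost never identified.

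## 1 Introduction

The trial of Meis et al. (2003) found that 17-alpha-hydroxyprogesterone caproate lowered the risk of recurrent preterm birth by about 19 percentage points. The confirmatory PROLONG trial found no benefit (Blackwell et al., 2020). Two proximal analyses have since examined unmeasured explanations. Xu et al. (2026a) considered hidden effect modifiers. Xu et al. (2026b) considered hidden unblinding, with injection site reactions and prescriptions as its proxies. Neither explanation reconciled the trials.

The second study points to a difficulty with testing explanations one at a time. Prescriptions may respond to pregnancy complications as well as to unblinding, which would invalidate them as a proxy. Merging the two into one hidden mediator can restore validity, but the estimated effect then no longer concerns unblinding. Hidden baseline risk raises the same issue. The authors close by calling for a framework that handles several explanations together. They also leave open the identification of effects that combine the mediator distribution of one trial with the outcome response of the other.

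When the relevant variables are measured, such decompositions are well understood, both across treatment arms (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016) and across studies (Jin et al., 2023). Building on Miao et al. (2018), Ghassami et al. (2025) identified natural effects through one hidden mediator. Dukes et al. (2023), Wu et al. (2026) and Zhang et al. (2026) allow a hidden confounder or recanting witness, but they observe the mediator and exclude its effect on the outcome proxy. Guo et al. (2026) treat several latent variables, using three dedicated proxies for each and requiring the latent variables to be conditionally independent. In causal representation learning, Zhang et al. (2023) predict combinations of interventions and Chen et al. (2024) locate shifted latent mechanisms. There the measurements are polynomial or linear functions of the latent variables, rather than outputs of an arbitrary noisy channel.

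In this paper, we allow any number of causally related hidden mechanisms and give none of them an outcome proxy of its own. The starting observation is that later exogenous variation cannot change an earlier hidden state. A function of the shared proxy whose mean is unaffected by sufficiently rich later variation must therefore measure only the hidden past. Our main result, Theorem 1, shows that in finite state spaces exogeneity can be dropped, apart from a single obstruction that we characterize exactly. The criterion covers models in which the hidden variables themselves cannot be recovered. Theorem 2 gives formulas for general state spaces, and Proposition 1 shows that the usual alternatives to natural effects do not survive in this setting. Appendices A and B contain the proofs, and Appendix C gives an estimating equation.

## 2 Methods

### 2.1 Setting and Study Variables

Let $S$ denote the trial and $A$ the randomized arm, with at least two arms per trial. We call $E=(S,A)$ the *environment* and write $P^e$ and $\mathbb E^e$ for probability and expectation given $E=e$. Let $X$ denote baseline covariates, $W$ the outcome proxy and $Y$ a real-valued outcome.

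There are hidden variables $H=(H_1,\dots,H_T)$ in a known order. The first $b$ of them precede randomization, where $0\le b<T$. Each $H_i$ has an observed *side proxy* $Z_i$, which may be a cause or a consequence of $H_i$. Write $Z=(Z_1,\dots,Z_T)$. The following illustration has $T=3$ and $b=1$, with prescriptions as $W$.

| Stage | Hidden variable | Possible side proxy |
|---|---|---|
| 1 | baseline risk $U$ | obstetric history |
| 2 | complications $L$ | cervical length |
| 3 | unblinding $M$ | injection site reactions |

**Assumption 1.**

(i) $(Z_i,H_i)\perp Z_{<i}\mid H_{<i},E,X$ for each $i$.

(ii) $(W,Y)\perp Z\mid H,E,X$ and $W\perp E\mid H,X$.

(iii) $A\perp (X,Z_{\le b},H_{\le b})\mid S$, and every environment has positive probability.

Every hidden variable may affect all later hidden variables and side proxies, as well as $W$ and $Y$. The proxy $W$ may affect $Y$, and the laws of the side proxies may differ between trials. For $T=1$ and one trial, this is the model in Figure 1 of Xu et al. (2026b).

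### 2.2 Statistical Analysis

We work within a stratum of $X$ and suppress it until Theorem 2. Under Assumption 1,

$$
P^e(z,h,w,y)=\prod_{i=1}^T q_i^e(z_i,h_i\mid h_{<i})\;K(w\mid h)\,f^e(y\mid w,h),
$$

where $q_i^e$ depends on $e$ only through the trial when $i\le b$. A *model* is a collection $\theta=(q,K,f)$.

Choose an environment for each stage and one for the outcome, $\mathbf e=(e_1,\dots,e_{T+1})$. The corresponding *hybrid law* is

$$
P^{\mathbf e}(z,w,y)=\sum_h\prod_{i=1}^T q_i^{e_i}(z_i,h_i\mid h_{<i})\;K(w\mid h)\,f^{e_{T+1}}(y\mid w,h).
$$

Let $\psi(\mathbf e)$ be the mean of $Y$ under this law. If $e_i\ne e_{i+1}$, we say that $\mathbf e$ has the *switch* $(i,e_i,e_{i+1})$.

Hybrids answer two kinds of question. Within a trial, they are the edge g-formulas of Shpitser and Tchetgen Tchetgen (2016). Under a structural equation model with independent errors across stages, they give the path-specific effects in which each stage receives a single treatment value, that is, those without a recanting witness.

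Across two trials, let $\Delta_i$ be the difference in $\psi$ between arms 1 and 0 when the first $i$ components of $\mathbf e$ come from trial 0 and the rest from trial 1. Then

$$
\mathrm{ATE}_1-\mathrm{ATE}_0=\sum_{i=1}^{T+1}(\Delta_{i-1}-\Delta_i). \tag{1}
$$

The $i$th term is the contribution of mechanism $i$, and the last is the contribution of the outcome response. The cross-trial estimands $D_{r,j;t}$ of Xu et al. (2026b) are also contrasts of hybrid means, averaged over $X$.

Our exact criterion concerns finite state spaces.

**Assumption 2.** All variables are finite-valued, $Y$ has at least two values, and $H_i$ has $k_i\ge2$ values.

(i) For each $i$, $e$ and value $u$ of $H_{<i}$, the matrix $[q_i^e(z,m\mid u)]_{z,m}$ has rank $k_i$.

(ii) The matrix $K$ has rank $k_1\cdots k_T$.

These are completeness conditions. A binary side proxy can suffice for a binary mechanism.

A quantity is *identified at* $\theta$ if it has the same value in all models that satisfy Assumptions 1 and 2 and give the same law of $(Z,W,Y)$ as $\theta$ in every environment. The $k_i$ need not be known. We call $\theta$ *positive* if all entries of $q$, $K$ and $f$ are positive.

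## 3 Results

### 3.1 An Exact Criterion

A *history of level* $i$ is a value $u$ of $H_{\le i}$. Its initial segments are its *ancestors*. Two histories are *siblings* if they differ only in the last coordinate. For $1\le i<T$, describe the future of $u$ by the matrix

$$
F_u^e=\big[P^e(H_{>i}=h,\;Z_{>i}=z\mid H_{\le i}=u)\big]_{h,z}.
$$

Histories $u,\tilde u$ of level $i$ are *twins* if there are nonzero numbers $c_e$ and one invertible matrix $\Phi$ such that

$$
F^e_{\tilde u}=c_e\,\Phi F^e_u\qquad\text{for every environment }e. \tag{2}
$$

When $i\le b$, we also require $c_e$ to depend only on the trial. Thus twins have the same future up to a common change of hidden coordinates and a scale factor. Being twins is an equivalence relation. Because $F^e_u$ has full row rank, the $c_e$ are unique up to a common multiple. Twins are *lineal* if their ancestors at each level $1,\dots,i$ are also twins.

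The switch $(i,e^-,e^+)$ is *balanced* if $c_{e^-}=c_{e^+}$ for every pair of lineal twins of level $i$. Switches with $i=T$ are always regarded as balanced.

**Theorem 1.** Let $\theta$ satisfy Assumptions 1 and 2.

(a) If every switch of $\mathbf e$ is balanced, then $P^{\mathbf e}$ is identified at $\theta$.

(b) Suppose that $\theta$ is positive and that $\mathbf e$ has exactly one switch, which is not balanced. Then there are models arbitrarily close to $\theta$ that satisfy both assumptions and have the same observed laws, but give a different law of $W$ under $\mathbf e$. They also give a different $\psi(\mathbf e)$, unless the regression $\mathbb E^{e_{T+1}}(Y\mid W,H)$ lies in one hyperplane determined by $q$ and $K$.

In particular, at a positive $\theta$, all hybrid laws are identified if and only if all switches are balanced.

Each hybrid in (1) has at most one switch, so the criterion is exact for each of them. The next result shows that it usually holds.

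**Corollary 1.** Under Assumptions 1 and 2, all hybrid laws are identified at $\theta$ in each of the following cases.

(i) $\theta$ lies outside a set of Lebesgue measure zero.

(ii) The later side proxies are exogenous: $Z_i\perp H_{<i}\mid E$ for $i\ge2$.

(iii) $H=(U,M)$, $b=1$, $M$ is binary, and for each $u$ the probability $P(M=1\mid U=u,S,A)$ differs between two arms of at least one trial.

Cases (ii) and (iii) need no genericity. In case (iii), randomization itself separates the hidden effect modifier from the hidden mediator, and side effects may depend arbitrarily on both.

The data also reveal which hidden mechanisms differ between environments.

**Corollary 2.** Under Assumptions 1 and 2, if all switches are balanced, then for any $i,e,e'$ the observed laws determine whether $P^e(H_i\mid H_{<i})=P^{e'}(H_i\mid H_{<i})$.

The obstruction does occur in familiar models.

**Example 1.** Let $H=(L,M)$ and $b=0$, with $M$ binary. Let $Z_2$ be a noisy measurement of $M$ whose law given $M$ depends on neither $L$ nor $E$. Suppose that $\theta$ is positive and

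$$
\operatorname{logit}P^e(M=1\mid L=u)=\alpha_u+\gamma_e .
$$

Then (2) holds for any $u,\tilde u$, with

$$
\Phi=\operatorname{diag}\{1,\exp(\alpha_{\tilde u}-\alpha_u)\},\qquad
c_e=\frac{1+\exp(\alpha_u+\gamma_e)}{1+\exp(\alpha_{\tilde u}+\gamma_e)} .
$$

The switch $(1,e^-,e^+)$ is unbalanced whenever $\alpha_u\neq\alpha_{\tilde u}$ and $\gamma_{e^-}\ne\gamma_{e^+}$. The corresponding hybrid mean is then not identified if $\mathbb E^{e^+}(Y\mid L=u)\neq\mathbb E^{e^+}(Y\mid L=\tilde u)$. The competing models have the same logistic form and the same measurement error, so knowing these features does not help (Appendix A.4).

### 3.2 General State Spaces

We now restore $X$ and let the variables take values in standard Borel spaces. Write $\psi(\mathbf e\mid X)$ for the conditional hybrid mean.

**Assumption 3.** The outcome is bounded, and the laws of $(H,X)$ in the different environments are mutually absolutely continuous. In each environment, $\mathbb E^e\{\phi(H,X)\mid Z,X\}=0$ implies $\phi=0$ almost surely for square-integrable $\phi$.

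A *bridge function* below is a function of $(W,X)$ that is square-integrable in every environment.

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $g_T$ be a bridge function satisfying

$$
\mathbb E^{e_{T+1}}(Y-g_T\mid Z,X)=0 .
$$

Suppose that either (a) or (b) holds.

(a) $Z_i\perp H_{<i}\mid E,X$ for $i\ge2$, and there are bridge functions $g_{T-1},\dots,g_1$ satisfying

$$
\mathbb E^{e_i}(g_{i-1}\mid Z,X)=\mathbb E^{e_i}(g_i\mid Z_{<i},X),\qquad i=T,\dots,2. \tag{3}
$$

(b) $H=(U,M)$, $b=1$, $M$ and $A$ are binary, and $e_2=(s,a)$. In trial $s$, $Z_1$ is complete for $U$ given $X$, and $P(M=1\mid U,X,A)$ differs between the arms almost surely. There is a bridge function $g_1$ satisfying

$$
\mathbb E(g_1\mid Z_1,A,X,S=s)=\mathbb E^{e_2}(g_2\mid Z_1,X). \tag{4}
$$

Then $\psi(\mathbf e\mid X)=\mathbb E^{e_1}(g_1\mid X)$ for any such solutions.

Each step regresses the current bridge function on the earlier side proxies and solves for a new one that ignores the later variation. Under Assumption 2, solutions exist in both cases because $K$ has full column rank. Part (b) allows a continuous hidden effect modifier, and it identifies the estimands $D_{r,j;t}$ with $X$ enlarged to $(X,U)$.

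### 3.3 Controlled and Interventional Effects

Controlled and randomized interventional effects are usually recommended because they need weaker assumptions than natural effects (VanderWeele et al., 2014). Xu et al. (2026b) showed by example that a controlled effect can be unidentified when the mediator is hidden. They identified interventional effects under the assumption that the intermediate confounder does not affect $W$. Without that assumption, both kinds of effect fail.

Consider one two-arm trial with $H=(L,M)$, $b=0$ and $M$ binary. Define

$$
\begin{aligned}
\pi_a(l)&=P^a(L=l), &\mu(a,m)&=\textstyle\sum_l\pi_a(l)\,\mathbb E^a(Y\mid l,m),\\
\beta_a(l)&=\mathbb E^a(Y\mid l,1)-\mathbb E^a(Y\mid l,0), &\bar\beta_a&=\textstyle\sum_l\pi_a(l)\beta_a(l).
\end{aligned}
$$

The controlled direct effect is $\mathrm{CDE}(m)=\mu(1,m)-\mu(0,m)$. The randomized interventional direct effect is $\mathrm{RIDE}=\sum_m\mathrm{CDE}(m)P^0(M=m)$.

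**Proposition 1.** In this setting, let $\theta$ be positive and satisfy Assumptions 1 and 2. For each $l$ and all small $\epsilon$, there is a model satisfying these assumptions, with the same hybrid laws, in which $\mathrm{CDE}(m)$ and $\mathrm{RIDE}$ are shifted by

$$
\epsilon\,d_l\quad\text{and}\quad\epsilon\{d_l+\pi_0(l)(\bar\beta_1-\bar\beta_0)\},\qquad d_l=\pi_0(l)\beta_0(l)-\pi_1(l)\beta_1(l).
$$

Hence, at almost every $\theta$, neither effect is identified. This remains true if $L$ is observed.

## 4 Discussion

An outcome proxy that responds to several hidden mechanisms can still be used to study each of them. Under our assumptions, the disagreement between two trials can be divided among hidden population differences, clinical course, unblinding and outcome response. In finite state spaces, unbalanced lineal twins are the only obstruction. The usual ordering of estimands is also reversed: path-specific effects are typically identified where controlled and interventional effects are not.

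Generic recovery of latent classes from array decompositions has a long history (Kruskal, 1977; Allman et al., 2009, 2015), and the two-stage case of Corollary 1(i) is close to uniqueness results for block term decompositions (De Lathauwer, 2008). Those results recover latent components when they are sufficiently distinct. Theorem 1 also decides the cases in which they are not, and Example 1 shows that these include models an analyst would naturally fit.

The assumptions remain substantial. The outcome proxy needs at least $k_1\cdots k_T$ categories. Its law given the hidden state must be common to the environments compared, which changes in clinical practice could violate. For effects within one trial, invariance across its arms is enough.

Our necessity result covers positive finite models and hybrids with one switch. For general state spaces we prove sufficiency only. We have not studied inference with weak proxies or near unbalanced twins, and we have not reanalyzed the Meis and PROLONG data.

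## Appendix A

### A.1 Additional notation and two lemmas

Let $\mathcal U_i$ be the set of histories of level $i$, with $\mathcal U_0=\{\emptyset\}$. Let $\delta_u$ denote a coordinate vector and $\mathbf 1$ a vector of ones.

Define the $\mathcal U_i\times\mathcal U_{i-1}$ matrix $Q_i^e(z)$ to have entry $q_i^e(z,m\mid u)$ in row $(u,m)$ and column $u$, and zeros elsewhere. The sum $\bar Q_i^e=\sum_zQ_i^e(z)$ is injective, because its columns are nonzero and have disjoint supports. Let $O^e$ have entry $K(w\mid h)f^e(y\mid w,h)$ in row $(w,y)$ and column $h$. Then

$$
P^{\mathbf e}(z,\cdot,\cdot)=O^{e_{T+1}}Q_T^{e_T}(z_T)\cdots Q_1^{e_1}(z_1). \tag{5}
$$

For $u\in\mathcal U_j$ and $l\ge j$, let $F^e_{u,l}$ have columns $Q_l^e(z_l)\cdots Q_{j+1}^e(z_{j+1})\delta_u$, restricted to the descendants of $u$. Thus $F^e_{u,j}=1$ and $F^e_{u,T}=F^e_u$.

Each $F^e_{u,l}$ has full row rank. Indeed, if the columns at level $l-1$ span every $\delta_v$ with $v$ descending from $u$, then those at level $l$ span every $Q_l^e(z)\delta_v$. By Assumption 2(i), these vectors span all coordinates below $v$.

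For a matrix $R$ indexed by histories, $R[v',v]$ denotes the block whose rows descend from $v'$ and whose columns descend from $v$. Primes on $Q$, $O$, $K$ and $F$ refer to a second model $\theta'$.

The first lemma is the familiar uniqueness of a minimal linear realization up to a change of basis (see, e.g., Jaeger, 2000), adapted to several environments.

**Lemma 1.** Suppose that $\theta$ and $\theta'$ satisfy Assumptions 1 and 2 and have the same observed laws. Then they have the same $k_i$, and there are invertible matrices $G_i^e$, with $G_0^e=1$, such that

$$
G_i^eQ_i^e(z)=Q_i'^e(z)G_{i-1}^e,\qquad O^e=O'^eG_T^e,\qquad \mathbf 1^\top G_i^e=\mathbf 1^\top . \tag{6}
$$

Moreover, $G_T^e$ does not depend on $e$, and for $i\le b$ the matrix $G_i^e$ depends only on the trial.

*Proof.* Arrange the observed law in environment $e$ as a matrix with rows $(z_{>i},w,y)$ and columns $z_{\le i}$. It equals $B_i^eC_i^e$, where $C_i^e=F^e_{\emptyset,i}$ and $B_i^e$ stacks the matrices $O^eQ_T^e(z_T)\cdots Q_{i+1}^e(z_{i+1})$.

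The matrix $C_i^e$ has full row rank. Summing the rows of $B_i^e$ over $(z_{>i},y)$ gives the injective matrix $K\bar Q_T^e\cdots\bar Q_{i+1}^e$, so $B_i^e$ has full column rank. The observed matrix therefore has rank $k_1\cdots k_i$, which determines the $k_i$.

Two full-rank factorizations differ by a unique invertible matrix, so $C_i'^e=G_i^eC_i^e$ and $B_i^e=B_i'^eG_i^e$. The columns of $C_i^e$ are those of the matrices $Q_i^e(z)C_{i-1}^e$. Hence $G_i^eQ_i^e(z)C_{i-1}^e=Q_i'^e(z)G_{i-1}^eC_{i-1}^e$, and cancelling $C_{i-1}^e$ gives the first identity. The second is $B_T^e=B_T'^eG_T^e$. The third holds because the columns of $B_i^e$ and $B_i'^e$ sum to one.

Summing the second identity over $y$ gives $K=K'G_T^e$. Since $K'$ is injective, $G_T^e$ does not depend on $e$. Finally, for $i\le b$, both $C_i^e$ and $C_i'^e$ depend only on the trial, and they determine $G_i^e$. ∎

The second lemma is an analogue of Schur's lemma: each block of such a change of basis is either zero or invertible.

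**Lemma 2.** Let $\theta,\theta'$ satisfy Assumptions 1 and 2 with the same $k_i$. Let square matrices $R_l^e$, $j\le l\le T$, satisfy $R_l^eQ_l^e(z)=Q_l'^e(z)R_{l-1}^e$ for $l>j$, with $R_T^e=R_T$ not depending on $e$. Then, for $v,v'\in\mathcal U_i$ and $j\le i\le l\le T$,

$$
R_l^e[v',v]\,F^e_{v,l}=R_i^e(v',v)\,F'^e_{v',l}. \tag{7}
$$

Exactly one of the following holds.

(i) $R_T[v',v]=0$, and $R_i^e(v',v)=0$ for every $e$.

(ii) $R_T[v',v]$ is invertible, and $R_i^e(v',v)\neq0$ for every $e$.

In case (ii) we say that $v'$ is *linked* to $v$. Their ancestors at each level $j,\dots,i$ are then also linked.

*Proof.* Iterate the assumed identity from level $i$ to level $l$, apply it to $\delta_v$, and keep the rows descending from $v'$. This gives (7).

Take $l=T$ and recall that both $F$ matrices have full row rank. For any one $e$, equation (7) shows that $R_T[v',v]$ is zero if $R_i^e(v',v)=0$ and is invertible otherwise. The block does not depend on $e$, which gives the two cases. A block indexed by ancestors contains $R_T[v',v]$, so it is nonzero in case (ii). ∎

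### A.2 Identification when switches are balanced

*Proof of Theorem 1(a).* Let $\theta'$ have the same observed laws as $\theta$, and take $G$ from Lemma 1. We show that $G_i^{e^-}=G_i^{e^+}$ for every balanced switch $(i,e^-,e^+)$. Lemma 1 gives this for $i=T$, so let $i<T$.

Apply Lemma 2 with $R=G$. Suppose that row $v'$ of $G_i^e$ has nonzero entries in columns $v$ and $\tilde v$. This property does not depend on $e$, and (7) gives

$$
F^e_{\tilde v}=\frac{G_i^e(v',\tilde v)}{G_i^e(v',v)}\;G_T[v',\tilde v]^{-1}G_T[v',v]\;F_v^e .
$$

The ratio depends only on the trial when $i\le b$. Thus $v$ and $\tilde v$ are twins, with this ratio as $c_e$. Their ancestors at each level are both linked to the ancestor of $v'$, so the same argument shows that they are lineal twins.

By balance, the ratio is the same for $e^-$ and $e^+$. Corresponding rows of $G_i^{e^-}$ and $G_i^{e^+}$ are therefore proportional, so $G_i^{e^-}=\Lambda G_i^{e^+}$ with $\Lambda$ diagonal. By (6),

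$$
\mathbf 1^\top\Lambda G_i^{e^+}=\mathbf 1^\top=\mathbf 1^\top G_i^{e^+},
$$

and invertibility forces $\Lambda=I$.

Substituting (6) into (5) for $\theta'$ gives (5) for $\theta$, with $(G_i^{e_{i+1}})^{-1}G_i^{e_i}$ inserted after each stage $i$. All these factors equal the identity. ∎

### A.3 Failure of identification when a switch is unbalanced

*Proof of Theorem 1(b).* Fix the unbalanced switch $(i,e^-,e^+)$, so that $i<T$. The main task is to pass from unbalanced lineal twins to a pair of siblings that can be mixed without disturbing earlier stages.

**Step 1: matrices attached to twins.** Let $u,\tilde u$ be twins of level $j\le i$, with $(c,\Phi)$ as in (2). For $j\le l\le T$, the matrices $F^e_{u,l}$ and $F^e_{\tilde u,l}$ have the same null space. To see this, take a vector $\lambda$ and extend it to be constant in $z_{>l}$. Because the $\bar Q$ matrices are injective, $F^e_{u,l}\lambda=0$ if and only if $F_u^e$ annihilates the extension. The same holds for $\tilde u$, and $F_u^e$ and $F_{\tilde u}^e$ have the same null space by (2).

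Consequently, there is a unique square matrix $N_l^e$, indexed by $\mathcal U_l$ and zero outside the block $[\tilde u,u]$, such that

$$
N_l^e[\tilde u,u]\,F^e_{u,l}=c_e^{-1}F^e_{\tilde u,l}. \tag{8}
$$

This block is invertible. It equals $1/c_e$ for $l=j$ and $\Phi$ for $l=T$. For $l\le b$ it depends only on the trial. Furthermore,

$$
N_l^eQ_l^e(z)=Q_l^e(z)N_{l-1}^e,\qquad l>j. \tag{9}
$$

Both sides agree on the columns of $F^e_{u,l-1}$ by (8), and both vanish on coordinates not descending from $u$. Thus Lemma 2 applies with $R=N$ and $\theta'=\theta$.

Call the pair *matched* if $N_i^{e^-}=N_i^{e^+}$. For twins of level $i$, this means $c_{e^-}=c_{e^+}$. A history is matched with itself. Matching is transitive, because the blocks in (8) multiply when twin relations are composed.

**Step 2: reduction to siblings.** We claim the following for $1\le j_0\le i$. If all sibling twins of levels $j_0,\dots,i$ are matched, then so are all lineal twins of level $i$ with a common ancestor of level $j_0-1$.

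We prove by induction on $l$ that their ancestors $u_l,\tilde u_l$ of level $l\geq j_0$ are matched. If $u_{l-1}=\tilde u_{l-1}$, then $u_l$ and $\tilde u_l$ are equal or are sibling twins, and there is nothing to prove.

Otherwise, let $N$ be the matrices of the matched pair $(u_{l-1},\tilde u_{l-1})$. Their nonzero blocks are invertible, so some child $v$ of $\tilde u_{l-1}$ is linked to $u_l$. By (7), $u_l$ and $v$ are twins with $c_e=1/N_l^e(v,u_l)$, and their matrices in (8) are the sub-blocks $N^e[v,u_l]$. Hence they are matched. Now $v$ and $\tilde u_l$ are both twins of $u_l$, and they are equal or siblings. They are therefore matched, and transitivity completes the induction.

Since the switch is unbalanced, the claim with $j_0=1$ yields an unmatched pair of distinct sibling twins. Choose such a pair $(u,\tilde u)$ of the largest possible level $j\le i$, and let $N$ denote its matrices from now on.

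**Step 3: a nonzero direction.** Let $\pi$ be the law of $H_{\le i}$ in environment $e^-$. We show that

$$
(N_i^{e^-}-N_i^{e^+})\pi\ne0. \tag{10}
$$

Suppose that distinct histories $v',v''$ are both linked to $v\in\mathcal U_i$. Both descend from $\tilde u$, so $j<i$. By Lemma 2 they are lineal twins, with $c_e=N_i^e(v',v)/N_i^e(v'',v)$. The maximality of $j$ and Step 2, with $j_0=j+1$, show that this ratio is the same for $e^-$ and $e^+$.

Corresponding columns of the two matrices are therefore proportional, so $N_i^{e^-}=N_i^{e^+}\Lambda$ with $\Lambda$ diagonal. Since the pair is unmatched, $\Lambda$ differs from $I$ on some descendant of $u$. All entries of $\pi$ are positive and $N_i^{e^+}[\tilde u,u]$ is invertible, which proves (10).

**Step 4: an observationally equivalent model.** Put $G_l^e=I$ for $l<j$. For $l\ge j$, put

$$
D_l^e=\operatorname{diag}\{\mathbf 1^\top(I-\epsilon N_l^e)\},\qquad G_l^e=D_l^e(I+\epsilon N_l^e).
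$$

Since $u\ne\tilde u$, we have $(N_l^e)^2=0$ and hence $\mathbf 1^\top G_l^e=\mathbf 1^\top$. The matrix $G_T^e=G_T$ does not depend on $e$. Define

$$
Q_l'^e(z)=G_l^eQ_l^e(z)(G_{l-1}^e)^{-1},\qquad O'^e=O^eG_T^{-1}.
$$

We check that these matrices define a model.

- For $l>j$, equation (9) gives $Q_l'^e(z)=D_l^eQ_l^e(z)(D_{l-1}^e)^{-1}$, which has the same zero pattern as $Q_l^e(z)$.
- For $l=j$, the matrix $G_j^e$ mixes only the siblings $u$ and $\tilde u$, so the pattern is again preserved. Earlier stages are unchanged.
- The new kernels sum to one, because $\mathbf 1^\top G_l^e=\mathbf 1^\top$.
- The law of $W$ given $H$ is $KG_T^{-1}$ in every environment, and the first $b$ kernels still depend only on the trial.
- For small $\epsilon$, positivity and the rank conditions hold by continuity.

When all components of $\mathbf e$ are equal, the $G$ matrices cancel in (5). The observed laws are therefore unchanged.

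**Step 5: the hybrid changes.** Write $\bar Q=\bar Q_T^{e^+}\cdots\bar Q_{i+1}^{e^+}$. In the new model, the hybrid law of $(W,Y)$ is

$$
O^{e^+}\bar Q\,(G_i^{e^+})^{-1}G_i^{e^-}\pi. \tag{11}
$$

Let $d$ be the derivative of $(G_i^{e^+})^{-1}G_i^{e^-}\pi$ at $\epsilon=0$. The matrices $D_i^e$ equal the identity on descendants of $\tilde u$. On those coordinates, $d$ therefore equals the vector in (10), so $d\neq0$.

The hybrid law of $W$ has derivative $K\bar Qd\ne0$. The hybrid mean of $Y$ has derivative

$$
\sum_{h,w}(\bar Qd)(h)\,K(w\mid h)\,\mathbb E^{e^+}(Y\mid w,h).
$$

This is a nonzero linear form in the outcome regression, with coefficients determined by $q$ and $K$. Both conclusions follow for small $\epsilon\ne0$. ∎

### A.4 The corollaries and the example

*Proof of Corollary 1.* It suffices to show that all switches are balanced.

(i) Fix distinct histories $u,\tilde u$ of the same level below $T$. Also fix two arms $e,e'$ of one trial, and a history $v\in\mathcal U_{T-1}$ equal to or descending from $\tilde u$. Hold all parameters fixed except $q_T^{e'}(\cdot,\cdot\mid v)$. This kernel is a free parameter because $T>b$, and it does not enter $F_u^e$, $F_{\tilde u}^e$ or $F_u^{e'}$.

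If $u$ and $\tilde u$ are twins, equation (2) in environment $e$ determines $\Phi$ up to scale. Equation (2) in environment $e'$ then determines $F^{e'}_{\tilde u}$, since its entries sum to one. At most one value of the free kernel is possible. By Fubini's theorem, almost every model has no distinct twins.

(ii) Exogeneity gives $\mathbf 1^\top F_{\tilde u}^e=\mathbf 1^\top F_u^e$. For twins, (2) and full row rank imply $c_e\mathbf 1^\top\Phi=\mathbf 1^\top$. Thus $c_e$ does not depend on $e$.

(iii) Let $p_u^e=F_u^e\mathbf 1$ be the law of $M$ given $U=u$, and let $\xi=\Phi^\top\mathbf 1$. Summing the entries of (2) gives $c_e\,\xi^\top p_u^e=1$. Two arms of one trial have the same $c_e$ and different $p_u^e$. Since $M$ is binary, $\xi$ must be a constant vector, and so $c_e$ does not depend on $e$. ∎

*Proof of Corollary 2.* By Appendix A.2, no $G_i^e$ depends on $e$. Thus $\bar Q_i'^e=G_i\bar Q_i^eG_{i-1}^{-1}$ in any model with the same observed laws. This transformation preserves both equality and inequality between environments. ∎

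*Verification of Example 1.* Equation (2) follows by writing out the logistic probabilities, and $c_e$ is strictly monotone in $\gamma_e$ when $\alpha_u\ne\alpha_{\tilde u}$.

Apply Step 4 with $j=1$ and put $\tau_e=\epsilon/c_e$. Then $G_1^e=I+\tau_e(\delta_{\tilde u}-\delta_u)\delta_u^\top$. By (11), the hybrid mean changes by

$$
\frac{\tau_{e^-}-\tau_{e^+}}{1-\tau_{e^+}}\;P^{e^-}(L=u)\,\big\{\mathbb E^{e^+}(Y\mid L=\tilde u)-\mathbb E^{e^+}(Y\mid L=u)\big\}.
$$

The second-stage kernel changes only at $L=u$, where it is multiplied by $(1-\epsilon\Phi_{mm})/(1-\tau_e)$. This leaves the law of $Z_2$ given $M$ and all $\gamma_e$ unchanged. It only adds $\log\{(1-\epsilon\Phi_{11})/(1-\epsilon)\}$ to $\alpha_u$. ∎

## Appendix B

### B.1 Identification with general state spaces

*Proof of Theorem 2.* All statements are conditional on $X$. Define the bounded functions

$$
\nu_T(H)=\mathbb E^{e_{T+1}}(Y\mid H),\qquad \nu_{i-1}(H_{<i})=\mathbb E^{e_i}\{\nu_i(H_{\le i})\mid H_{<i}\},
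$$

so that $\psi(\mathbf e\mid X)=\mathbb E^{e_1}(\nu_1)$. Let $\kappa_i(H)=\mathbb E(g_i\mid H)$, which is the same in all environments by Assumption 1(ii). It suffices to show that $\kappa_i=\nu_i$ for $i=T,\dots,1$. By Assumption 3, an almost sure equality in one environment holds in all of them.

The equation for $g_T$ and Assumption 1(ii) give $\mathbb E^{e_{T+1}}(\nu_T-\kappa_T\mid Z)=0$. Completeness gives $\kappa_T=\nu_T$. If $\kappa_i=\nu_i$, then Assumption 1(i) and (ii) give

$$
\mathbb E^{e_i}(g_i\mid Z_{<i})=\mathbb E^{e_i}(\nu_i\mid Z_{<i})=\mathbb E^{e_i}(\nu_{i-1}\mid Z_{<i}). \tag{12}
$$

In case (a), each $Z_l$ with $l\ge2$ is independent of $(Z_{<l},H_{<l})$. Hence $Z_{\ge i}$ is independent of $(Z_{<i},H_{<i})$, and the right side of (12) equals $\mathbb E^{e_i}(\nu_{i-1}\mid Z)$. Equation (3) becomes $\mathbb E^{e_i}(\kappa_{i-1}-\nu_{i-1}\mid Z)=0$. Completeness gives $\kappa_{i-1}=\nu_{i-1}$.

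In case (b), $(Z_1,U)$ has the same law in both arms of trial $s$. Equations (4) and (12) therefore give, for $a'=0,1$,

$$
\mathbb E\big[\,\mathbb E^{(s,a')}\{\kappa_1(U,M)-\nu_1(U)\mid U\}\;\big|\;Z_1,S=s\big]=0 .
$$

By completeness of $Z_1$, the inner expectation vanishes in both arms. For almost every $u$, two different weighted averages of $\kappa_1(u,0)$ and $\kappa_1(u,1)$ thus equal $\nu_1(u)$. Both values must equal $\nu_1(u)$. ∎

### B.2 Failure to identify controlled and interventional effects

*Proof of Proposition 1.* Let $x=\delta_{(l,1)}-\delta_{(l,0)}$ and $r=\delta_{(l,0)}+\delta_{(l,1)}$. Put $G=I+\epsilon xr^\top$, so that $G^{-1}=I-\epsilon xr^\top$ and $\mathbf 1^\top G=\mathbf 1^\top$.

Keep the first stage, and set $Q_2'^a(z)=GQ_2^a(z)$ and $O'^a=O^aG^{-1}$. For small $\epsilon$, this is a positive model satisfying Assumptions 1 and 2. Since $G$ is common to the arms, it cancels in (5). It also cancels conditionally on $L$, so observing $L$ does not distinguish the two models.

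The probability $P^a(M=1)$ increases by $\epsilon\pi_a(l)$. Both $\mathbb E^a(Y\mid l,0)$ and $\mathbb E^a(Y\mid l,1)$ decrease by $\epsilon\beta_a(l)$. Thus $\mathrm{CDE}(m)$ changes by $\epsilon d_l$, while $\bar\beta_a$ is unchanged. The second shift follows from

$$
\mathrm{RIDE}=\mathrm{CDE}(0)+(\bar\beta_1-\bar\beta_0)P^0(M=1).
$$

Both coefficients of $\epsilon$ are nonzero polynomials in $\theta$. For the first, take $\beta_0\equiv0$ and $\beta_1(l)\ne0$. For the second, take $\beta_0\equiv0$ and let $\beta_1$ be nonzero at a single value other than $l$. They therefore vanish only on a null set. ∎

## Appendix C

### C.1 An estimating equation for joint reconciliation

Consider Theorem 2(b). Let $\mathbb E_s$ and $\mathbb E_t$ denote expectations within trials $s$ and $t$, and let $e_1$ be an arm of trial $t$. Because $\mathbb E(g_1\mid H,X)$ depends only on $(U,X)$, the hybrid mean in the population of trial $t$ is $\psi=\mathbb E_t(g_1)$.

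For a function $\rho(Z_1,A,X)$, let $\bar\rho(Z_1,X)$ be its average over the known randomization probabilities of trial $s$. Suppose that bounded functions $\rho(Z_1,A,X)$ and $\omega(Z,X)$ satisfy, for all bridge functions $\phi$,

$$
\mathbb E_s(\rho\phi)=\mathbb E_t(\phi),\qquad \mathbb E^{e_3}(\omega\phi)=\mathbb E^{e_2}(\bar\rho\phi). \tag{13}
$$

For candidate bridge functions $g_1^*,g_2^*$ and bounded candidate weights $\rho^*,\omega^*$, define

$$
\Psi=\mathbb E_t(g_1^*)-\mathbb E_s(\rho^*g_1^*)+\mathbb E^{e_2}(\bar\rho^*g_2^*)+\mathbb E^{e_3}\{\omega^*(Y-g_2^*)\}.
$$

**Proposition 2.** Under the conditions of Theorem 2(b) and (13),

$$
\Psi-\psi=-\mathbb E_s\{(\rho^*-\rho)(g_1^*-g_1)\}+\mathbb E^{e_2}\{(\bar\rho^*-\bar\rho)(g_2^*-g_2)\}-\mathbb E^{e_3}\{(\omega^*-\omega)(g_2^*-g_2)\}.
$$

*Proof.* Equation (4) and randomization give $\mathbb E_s(\rho^*g_1)=\mathbb E^{e_2}(\bar\rho^*g_2)$. The equation for $g_2$ gives $\mathbb E^{e_3}\{\omega^*(Y-g_2)\}=0$. Therefore

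$$
\Psi-\psi=\mathbb E_t(g_1^*-g_1)-\mathbb E_s\{\rho^*(g_1^*-g_1)\}+\mathbb E^{e_2}\{\bar\rho^*(g_2^*-g_2)\}-\mathbb E^{e_3}\{\omega^*(g_2^*-g_2)\}.
$$

Apply the first identity in (13) to $g_1^*-g_1$ and the second to $g_2^*-g_2$. ∎

The bias consists only of products of errors. It vanishes if both bridge functions are correct, if both weights are correct, or if $g_2$ and $\rho$ are correct. Replacing the four expectations in $\Psi$ by cross-fitted sample means thus gives an estimator of the form used in debiased machine learning (Chernozhukov et al., 2018).
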